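# Partially Isomorphic Generalization and the Number of Analogies

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially isomorphic generalization (PIG), due to Hirowatari and Arikawa, replaces the search for an analogy by deduction in a logic program. Each step of the deduction is justified by an analogy, but different steps may need different analogies. This paper determines the cost of bounding their number. Consider bases of function-free ground rules with total length at most $n$, rule length at most $\ell$ and head arity at most $a$, and targets consisting of facts over $N$ constants. We ask for a ground definite program which derives everything that one analogy yields, and nothing that needs more than $r$ analogies. For fixed $a\ge1$ and $0<\varepsilon<1$, we prove that its smallest size is $N^{\Theta(\ell+n/\log(r+1))}$ in the worst case, provided that $5a+4\le\ell\le n$, $1\le r\le N^{a-\varepsilon}$, and $N$ is at least a sufficiently large power of $n$. In particular, for some bases and with $N$ polynomial in $n$, PIGs achieve $r\le N^{1+\varepsilon}$ in polynomial size, whereas $r\le N^{1-\varepsilon}$ requires size $2^{\Omega(n)}$. The bounds use no complexity-theoretic assumption.

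## 1 Introduction

In the theory of Haraguchi and Arikawa [13], analogical reasoning transfers the rules of a base domain to a target domain along a correspondence called an analogy. The expensive part is to find the correspondence. Hirowatari and Arikawa [14] proposed to avoid this search. They replace each rule by its greatest partially isomorphic generalization (PIG), which is computable in polynomial time, and then reason deductively. Their justification is that every ground instance of the generalization is the image of the original under some analogy.

This justification applies to one step at a time. A deduction may identify a base object with one target object in its first step, and with another in its second. Thus, a natural way to improve their method is to keep all conclusions of a single analogy, while guaranteeing that every conclusion is supported by at most $r$ analogies. We call a ground definite program with these two properties an *$r$-simulation*. It may use recursion and arbitrary auxiliary atoms, and need not resemble the base.

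We show how far such an improvement can go. Let the base consist of function-free ground rules, with total length at most $n$, rule length at most $\ell$ and head arity at most $a$. Let the targets be sets of facts over $N$ constants. PIGs give an $nN^a$-simulation of size at most $nN^\ell$. We prove that, for $1\le r\le N^{a-\varepsilon}$, the smallest $r$-simulation has worst-case size

$$N^{\Theta\left(\ell+\frac{n}{\log(r+1)}\right)}.$$

Here $a$ and $\varepsilon$ are fixed, $5a+4\le \ell\le n$, and $N\ge n^c$ for a constant $c=c(a,\varepsilon)$. Hence, for bounded $\ell$ and $N=n^c$, the guarantee given by PIGs is nearly the best possible. Lowering it to $N^{a-\varepsilon}$ raises the size from polynomial to $2^{\Omega(n)}$.

The difficulty of finding analogies has been studied before. Furuya and Miyano [11] proved NP-hardness, and Besold and Robere [5] examined approximability in another model of analogy. These results do not bound the size of a program which is free to mix many analogies. Barceló, Romero and Zeume [3] studied complete but possibly unsound approximations of conjunctive queries, comparing them by containment. Chlamtáč, Makarychev and Vakilian [8] sketched a nearly linear integrality gap for minimum monotone satisfying assignment. That problem resembles minimizing the number of analogies, but their gap concerns convex relaxations.

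Our proof adapts two known methods. The first is the construction of locally consistent sparse instances by Atserias and Dalmau [2]. The second is Razborov's approximation method [17] with robust sunflowers [6, 7], which we apply to the kind of inputs used in lifting theorems [9, 12]. We prove the versions that we need. The new ingredients are a base which forces the number of analogies to double at each of its levels, and a simulation whose size matches the resulting bound.

The rest of the paper proceeds in four steps. In Section 2, we define simulations and locate PIGs among them. In Section 3, we develop the combinatorial tools. In Section 4, we construct the hard bases and prove the lower bound. In Section 5, we give a logic program which attains it.

## 2 Reasoning with Several Analogies

Logarithms are to the base 2, and $[M]=\{1,\dots,M\}$. The *length* of a function-free atom is one plus its arity. The length of a rule, set or sequence is the sum of the lengths of its members.

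A *base* is a finite set $B$ of function-free ground rules. Let $U$ be a set of $N$ constants, and let $H$ be the set of ground atoms with predicate symbols from $B$ and arguments from $U$. A *target* is a subset $T$ of $H$.

Without function symbols, an analogy in the sense of [14] is a partial function from the constants of $B$ to $U$. Extending it loses no conclusion, so we take *analogies* to be total functions. We write $\varphi(B)$ for the image of $B$ under an analogy $\varphi$. The premises of the rules in $B$ are assumed to hold in the base domain. The facts of that domain are not transferred, and we leave them out.

**Definition 1** *For an integer $r\ge1$, $Ana_r(T)$ is the set of all $\alpha\in H$ such that*

$$T\cup\varphi_1(B)\cup\dots\cup\varphi_r(B)\vdash\alpha$$

*for some analogies $\varphi_1,\dots,\varphi_r$, which may depend on $\alpha$.*

**Example 1** *Let $B$ consist of*

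$$p(c)\leftarrow s(c),\qquad q(c,c')\leftarrow t(c,c'),\,p(c),\,p(c'),$$

*and let $T=\{s(1),s(2),t(1,2)\}$. To derive $q(1,2)$, the first rule must be used with both $c\mapsto1$ and $c\mapsto2$. Thus, $q(1,2)$ is in $Ana_2(T)$ but not in $Ana_1(T)$.*

**Definition 2** *An $r$-simulation of $B$ over $U$ is a finite ground definite program $\Pi$, together with a ground atom $\alpha^*$ for each $\alpha\in H$, such that*

$$Ana_1(T)\ \subseteq\ \{\alpha\in H\mid \Pi\cup T\vdash\alpha^*\}\ \subseteq\ Ana_r(T)\tag{1}$$

*for every target $T$. Its size $|\Pi|$ is the number of occurrences of atoms in $\Pi$.*

The answer atom $\alpha^*$ may be $\alpha$ itself, and $\Pi$ may contain atoms outside $H$. The measure also applies to a definite program $P$ with variables and function symbols which satisfies (1). The ground instances whose bodies hold in the least model of $P\cup H$ form an $r$-simulation, unless there are infinitely many. Hence, a lower bound on size bounds the total size of the instances fired by exhaustive forward chaining on the target $H$.

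**Definition 3** *Consider the bases of length at most $n$ whose rules have length at most $\ell$ and whose heads have arity at most $a$. Then, $Size_a(n,\ell,N,r)$ is the maximum, over these bases, of the smallest size of an $r$-simulation over $N$ constants.*

The greatest PIG of a function-free ground rule is obtained by replacing its distinct constants by distinct variables. This gives the following proposition.

**Proposition 1** *Let $B$ have length at most $n$, heads of arity at most $a$, and at most $j$ distinct constants in each rule. The ground instances over $U$ of the greatest PIGs of its rules form an $nN^a$-simulation of size at most $nN^j$.*

*Proof.* These instances form the union of all the programs $\varphi(B)$, and each rule has at most $N^j$ of them. Put $\alpha^*=\alpha$. The first inclusion in (1) is clear. At most $nN^a$ atoms occur as heads, and a deduction need not derive any atom twice. One analogy for each step gives the second inclusion. □

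## 3 Strategies and Ground Programs

In this section, we construct a system of constraints which is locally solvable but very sparse. Then, we show that a small ground program cannot distinguish local solvability from solvability.

Fix an integer $h\ge7$, and put $g=2h$ and $\gamma=1/(6g)$. For a set $F$ of edges, $V(F)$ denotes the set of their ends. The first lemma follows the classical argument of Erdős [10].

**Lemma 1** *There is $0<\delta<1$ such that, for every sufficiently large integer $w$, there is a nonempty graph $G_w=(V,E)$ with $|V|\le w$ satisfying the following conditions:*

*(G1) Every vertex has degree at least 8.*

*(G2) Every cycle has more than $g$ edges.*

*(G3) $|V(F)|\ge(1-\gamma)|F|$ for every $F\subseteq E$ with $|F|\le\delta w$.*

*Proof.* Join each pair of $w$ vertices independently with probability $20/w$. The expected number of cycles of length at most $g$ is bounded independently of $w$. Thus, with probability tending to 1, there are fewer than $w$ such cycles and at least $9w$ edges.

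Let $1\le j\le\delta w$ and $m=\lceil(1+\gamma)j\rceil$. For sufficiently small $\delta$, the probability that some $j$ vertices span at least $m$ edges is at most

$$\left(\frac{ew}{j}\right)^j\left(\frac{10ej}{w}\right)^m\le\bigl(10e^2(10e\delta)^\gamma\bigr)^j\le4^{-j}.$$

A set $F$ violating (G3) has $|F|>(1+\gamma)|V(F)|$. Hence, (G3) holds with probability at least $2/3$.

Take a graph with all these properties, and delete an edge from each short cycle. At least $8w$ edges remain. Repeatedly deleting vertices of degree at most 7 removes at most $7w$ edges, and leaves the required graph. □

We call $(v,i)\in V\times[M]$ a *point above* $v$.

**Lemma 2** *Let $M$ be sufficiently large in terms of $h$, and put $\theta=M^{1/h}$. For every graph $(V,E)$ with $|V|\le\theta$, there is a graph $\Gamma$ on $V\times[M]$ satisfying the following conditions:*

*(T1) If $uv\in E$, every point above $u$ has a neighbor above $v$.*

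*(T2) If $v_0,\dots,v_g$ is a path in $(V,E)$, any point above $v_0$ and any point above $v_g$ are joined by a path whose points lie above $v_0,\dots,v_g$ in this order.*

*(T3) Every nonempty set $Z$ of at most $M/\theta^6$ points spans fewer than $2|Z|$ edges.*

*Proof.* For each $uv\in E$, join each point above $u$ to each point above $v$ independently with probability $p=\theta^2/M$.

Consider the following property: whenever $uv\in E$, every nonempty set $S$ of points above $u$ has more than $\min(\theta|S|,M/2)$ neighbors above $v$. By a union bound over $u,v,S$ and the set of neighbors, it fails with probability at most

$$\theta^2\sum_{s\ge1}M^s(M+1)^{\theta s}e^{-\theta^2s/2},$$

which tends to 0. The property implies (T1). By induction, it also implies that a point reaches more than $\min(\theta^i,M/2)$ points along a path of $i\ge1$ edges. Thus, each of the two points in (T2) reaches more than half of the points above $v_h$. This gives (T2).

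For $1\le z\le M/\theta^6$, the probability that some $z$ points span at least $2z$ edges is at most

$$\left(\frac{e\theta M}{z}\right)^z\left(\frac{ezp}{4}\right)^{2z}=\left(\frac{e^3\theta^5z}{16M}\right)^z\le\left(\frac2\theta\right)^z.$$

The sum over $z$ tends to 0, which gives (T3). □

A partial function $f$ from $V$ to $[M]$ *satisfies* an edge $uv$ if $(u,f(u))$ and $(v,f(v))$ are adjacent in $\Gamma$. We use the standard notion of a strategy; see [2].

**Definition 4** *A $j$-strategy is a nonempty family $W$ of partial functions from $V$ to $[M]$, with domains of size at most $j$, such that:*

*(a) $W$ is closed under restriction, and*

*(b) if $f\in W$ has domain $X$, and $X\subseteq Y\subseteq V$ with $|Y|\le j$, then $f$ has an extension in $W$ with domain $Y$.*

**Proposition 2** *Let $G_w$ be as in Lemma 1, and let $\Gamma$ satisfy (T1) and (T2) for it. If $k\ge1$ is an integer with $24gk\le\delta w$, there is a $2k$-strategy each member of which satisfies all edges of $G_w$ inside its domain.*

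*Proof.* Let $X\subseteq V$ and $F\subseteq E$. An *$X$-piece* of $F$ is either

(i) an edge of $F$ with an end which lies outside $X$ and has degree 1 in $F$, or

(ii) a path of $g$ edges in $F$ whose internal vertices lie outside $X$ and have degree 2 in $F$.

We call $F$ *$X$-tight* if it has no $X$-piece.

An $X$-piece of $F$ shares no edge with an $X$-tight subset $F'$ of $F$. Indeed, a piece contained in $F'$ would be a piece of $F'$, and a path only partly contained in $F'$ would give a piece of type (i) in $F'$. It follows that a union of $X$-tight sets is $X$-tight. Also, an $X$-tight set is $Y$-tight whenever $X\subseteq Y$.

We claim that an $X$-tight set $F$ with $|F|\le\delta w$ satisfies

$$|F|\le6g|X|.\tag{2}$$

Let $b$ be the number of vertices of $V(F)$ which belong to $X$ or have degree at least 3 in $F$. All other vertices of $V(F)$ have degree 2. By (G2) and tightness, every cycle in $F$ contains at least two of the $b$ vertices. Hence, $F$ splits at these vertices into paths, say $m$ of them, each with fewer than $g$ edges. By (G3) and by counting degrees,

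$$m-b=|F|-|V(F)|\le\gamma|F|,\qquad 2m\ge3(b-|X|).$$

Thus, $m\le3\gamma|F|+3|X|$, and $|F|\le gm\le|F|/2+3g|X|$. This proves (2).

For $|X|\le2k$, the right side of (2) is at most $\delta w/2$. Hence, the $X$-tight sets of size at most $\delta w$ are closed under union, and there is a largest one, $cl(X)$. We have $cl(\emptyset)=\emptyset$, and $cl(X)\subseteq cl(Y)$ for $X\subseteq Y$ with $|Y|\le 2k$. An edge inside $X$ is $X$-tight by itself, so it belongs to $cl(X)$.

Let $W$ consist of all restrictions $f|_X$, where $|X|\le2k$ and $f:V\to[M]$ satisfies every edge of $cl(X)$. Only the extension property remains to be checked. Let $f_0\in W$ have domain $X\subseteq Y$, where $|Y|\le2k$. We show by induction on $|F|$ that each $F$ with $cl(X)\subseteq F\subseteq cl(Y)$ is satisfied by a total extension of $f_0$.

This holds for $F=cl(X)$. Any larger $F$ has an $X$-piece $P$, and $P$ is disjoint from $cl(X)$. Take an extension satisfying $F\setminus P$. By (T1) or (T2), we can satisfy $P$ by changing the value at its end of degree 1, or the values at its internal vertices. These vertices lie outside $X$ and meet no edge of $F\setminus P$. This completes the induction. □

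Next, we turn to ground programs. We use the following theorem, which originates in [1, 16] and is stated as Theorem 3 in [4].

**Lemma 3** *There is a constant $K\ge1$ with the following property. Let $j\ge1$, $0<p,\eta\le1/2$ and $\rho\ge Kp^{-1}\log(j/\eta)$. Let $\mathcal S$ be a family of at least $\rho^j$ subsets of a finite set, each of size $j$, such that every nonempty set $R$ lies in at most $\rho^{j-|R|}$ members. If each element is selected independently with probability $p$, the selected set contains a member of $\mathcal S$ with probability greater than $1-\eta$.*

The statement in [4] assumes $j\ge2$. For $j=1$, the failure probability is at most $e^{-p\rho}<\eta$.

For each $v$ in a nonempty finite set $V$, let $D_v$ be a set of $Q\ge2$ elements. An *assignment* is a partial function $\sigma$ on $V$ with $\sigma(v)\in D_v$, regarded as a set of pairs. A *coloring* $y$ gives each pair $(v,d)$ with $d\in D_v$ a value in $[M]$, where $M\ge2$. Given a strategy $W$, we call $\sigma$ *$y$-good* if the function $v\mapsto y(v,\sigma(v))$ belongs to $W$.

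Let $I$ be a set of ground atoms, each labeled by an assignment. For a total assignment $x$ and a coloring $y$, put

$$T_x=\{\alpha\in I\mid\text{the label of }\alpha\text{ is contained in }x\},$$

$$T^y=\{\alpha\in I\mid\text{the label of }\alpha\text{ is }y\text{-good}\}.$$

The following proposition is a version of the lifting theorems [9, 12] which applies directly to recursive programs.

**Proposition 3** *Let $W$ be a $2k$-strategy with $k\ge 1$, and let all labels have size at most $k$. Suppose that a finite ground definite program $\Pi$ and an atom $\beta$ satisfy $\Pi\cup T_x\vdash\beta$ for every $x$, and $\Pi\cup T^y\nvdash\beta$ for every $y$. If*

$$\lambda=\frac{7Kk|V|M\log Q}{Q}\le\frac18,$$

*then $|\Pi|\ge\lambda^{-k}$.*

*Proof.* Since $\lambda\ge1/Q$, we may assume that $|\Pi|\le Q^k$. Using new atoms, split the clauses so that each body has at most two atoms. We consider only $\beta$ and the atoms of the resulting program. Their number $s$ is at most $2|\Pi|+1\le3Q^k$. Put

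$$\eta=Q^{-6k},\qquad\rho=7KkM\log Q.$$

Then, $\rho\ge KM\log(2k/\eta)$ and $\lambda=|V|\rho/Q$.

For each atom $\alpha$, we build a family $\mathcal F_\alpha$ of assignments of size at most $2k$. Initially it consists of the label of $\alpha$ if $\alpha\in I$, and is empty otherwise. We apply the following operations as long as they add a new member.

(a) Take a clause $\alpha\leftarrow\alpha_1,\dots,\alpha_m$ $(0\le m\le2)$ and members $\sigma_i\in\mathcal F_{\alpha_i}$ of size at most $k$. If their union is an assignment, add it to $\mathcal F_\alpha$.

(b) Take an assignment $\tau$ of size at most $2k$. For a uniformly random coloring $y$, consider the event that $\tau$ is $y$-good but no present member of $\mathcal F_\alpha$ is. If its probability is at most $\eta$, add $\tau$ to $\mathcal F_\alpha$.

First, we show that $\emptyset\notin\mathcal F_\beta$. The hypothesis gives $Q\ge112|V|$, so there are at most $(|V|Q+1)^{2k}\le Q^{4k}$ assignments of size at most $2k$. Thus, the construction takes at most $3Q^{5k}<1/\eta$ steps, and some coloring $y$ avoids the events of all applications of (b). By induction on the steps, if $\mathcal F_\alpha$ has a $y$-good member, then $\alpha$ is derivable from $T^y$. For (a), this uses closure of $W$ under restriction. For (b), it uses the choice of $y$. The empty assignment is $y$-good, so it is not in $\mathcal F_\beta$.

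Second, we count the members of $\mathcal F_\alpha$ which are minimal under inclusion. Let $\mathcal S$ consist of those with a given domain $X$ of size $j\ge1$. We claim that $|\mathcal S|<\rho^j$.

Suppose otherwise. Among the assignments $\tau$ with $|\tau|<j$ which lie in at least $\rho^{j-|\tau|}$ members of $\mathcal S$, choose a largest one. The empty assignment qualifies, so the choice is possible. By maximality, the family

$$\{\sigma\setminus\tau\mid\tau\subseteq\sigma\in\mathcal S\}$$

satisfies the hypothesis of Lemma 3, with sets of size $j-|\tau|$. Condition on any colors of the pairs in $\tau$ which make $\tau$ good. Extend the corresponding member of $W$ to $f\in W$ with domain $X$. For $v\in X$ outside the domain of $\tau$, the events $y(v,d)=f(v)$ are independent and have probability $1/M$. By Lemma 3, some member of $\mathcal S$ is $y$-good with conditional probability greater than $1-\eta$. Since (b) adds nothing new, $\tau\in\mathcal F_\alpha$. This contradicts the minimality of the members of $\mathcal S$, and proves the claim.

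Consequently, a uniformly random total assignment contains a minimal member of $\mathcal F_\alpha$ of size $j\ge1$ with probability at most $|V|^j\rho^jQ^{-j}=\lambda^j$.

Finally, suppose that $x$ contains no minimal member of size greater than $k$ of any of the families. Whenever $x$ contains a member of a family, it then contains one of size at most $k$. By (a) and induction on deductions, $x$ contains a member of $\mathcal F_\alpha$ for each of our atoms $\alpha$ derivable from $T_x$. In particular, it contains a minimal member of $\mathcal F_\beta$, which is nonempty. Hence,

$$1\le\sum_{j\ge1}\lambda^j+s\sum_{j>k}\lambda^j\le\frac{1+s\lambda^k}{7}.$$

Thus, $2|\Pi|+1\ge s\ge6\lambda^{-k}$, which gives the assertion. □

## 4 Lower Bounds for Simulations

In this section, we construct two bases from the graph $G_w=(V,E)$. The first has many short rules, and the second has one long rule.

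Write $V=\{1,\dots,m\}$. For each $v$, choose eight distinct neighbors $\nu_0(v),\dots,\nu_7(v)$, and put $\nu_t(v)=\nu_{t\bmod8}(v)$. Let $\bar c_v$ be an $a$-tuple of constants, where $a\ge1$ and all $am$ constants are distinct.

**Definition 5** *For $L\ge1$, the base $B_{w,L}$ consists of the rules*

$$p_{t+1,v}(\bar c_v)\leftarrow p_{t,v}(\bar c_v),\ adj(\bar c_v,\bar c_u),\ p_{t,u}(\bar c_u)\qquad(v\in V,\ 0\le t<8L,\ u=\nu_t(v)),$$

$$q_v\leftarrow q_{v-1},\ p_{8L,v}(\bar c_v)\qquad(v\in V).$$

*The base $B'_w$ consists of one rule. Its head is $q_m$, and its body contains $q_0$, all $p_{0,v}(\bar c_v)$, and all $adj(\bar c_v,\bar c_{\nu_t(v)})$ with $0\le t<8$.*

Both bases are nonrecursive and have heads of arity at most $a$. The rules of $B_{w,L}$ have length at most $5a+4$, and its total length is at most $76aLw$. The length of $B'_w$ is at most $76aw$.

The base $B_{w,L}$ admits at most $N^{aw}$ analogies. The next proposition shows that a fixed power of this number is unavoidable, even if many analogies may be mixed.

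**Proposition 4** *For $a\ge1$ and $0<\varepsilon<1$, there are positive integers $c_0,w_0$, a real $\mu>0$ and a choice of the graphs $G_w$ with the following property. Let $w\ge w_0$, $L\ge1$, $n\ge76aLw$ and $N\ge n^{c_0}$. Then, over $N$ constants:*

*(a) every $r$-simulation of $B_{w,L}$ with $r\le\min(2^L,N^{a-\varepsilon})$ has size at least $N^{\mu w}$, and*

*(b) every $r$-simulation of $B'_w$, for any $r$, has size at least $N^{\mu w}$.*

*Proof.* Take $h=\lceil14a/\varepsilon\rceil$ in Section 3, and put

$$M=\lceil N^{a-\varepsilon/2}\rceil,\qquad\theta=M^{1/h},\qquad k=\left\lfloor\frac{\delta w}{24g}\right\rfloor,\qquad Q=\lfloor N/n\rfloor^a.$$

Choose $w_0$ so that Lemma 1 applies and $k\ge2$. For sufficiently large $c_0$, the number $M$ is large enough for Lemma 2, and $\theta\ge N^{1/(2h)}\ge n\ge m$. Let $\Gamma$ be given by Lemma 2, and $W$ by Proposition 2. Since $M^{1-7/h}\ge N^{a-\varepsilon/2-7a/h}\ge N^{a-\varepsilon}$, we have

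$$mN^{a-\varepsilon}\le M/\theta^6.\tag{3}$$

Choose pairwise disjoint sets $U_{v,i}\subseteq U$ of size $\lfloor N/n\rfloor$, for $v\in V$ and $i\in[a]$. This is possible because $am\le n$. Put $D_v=U_{v,1}\times\dots\times U_{v,a}$. Let $I$ consist of the following atoms:

- $q_0$ and all $p_{0,v}(d)$ with $d\in D_v$, labeled by the empty assignment;
- all $adj(d,d')$ with $vu\in E$, $d\in D_v$ and $d'\in D_u$, labeled by $\{(v,d),(u,d')\}$.

For a total assignment $x$, the analogy $\bar c_v\mapsto x(v)$ derives $q_m$ from $T_x$ with either base. Thus, $q_m\in Ana_1(T_x)$. We show that $q_m\notin Ana_r(T^y)$ for every coloring $y$. By the choice of $W$, if $d\in D_v$, $d'\in D_u$ and $adj(d,d')\in T^y$, then the points $(v,y(v,d))$ and $(u,y(u,d'))$ are adjacent in $\Gamma$.

In case (b), an applicable image of the single rule would give $m$ points, each with eight neighbors among them. They would span at least $4m$ edges, contrary to (3) and (T3).

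In case (a), suppose that $\varphi_1,\dots,\varphi_r$ derive $q_m$ from $T^y$. Call an atom *derived* if it follows from $T^y$ and the programs $\varphi_i(B_{w,L})$. If $p_{t,v}(d)$ is derived, so are $p_{t-1,v}(d),\dots,p_{0,v}(d)$, and hence $d\in D_v$. Thus, we can define

$$Z_t=\{(v,y(v,d))\mid p_{t,v}(d)\text{ is derived, and }d=\varphi_i(\bar c_v)\text{ for some }i\}.$$

We have $Z_0\supseteq Z_1\supseteq\dots\supseteq Z_{8L}$ and $|Z_0|\le rm$. Since $q_m$ is derived, $Z_{8L}$ has a point above every vertex, and $|Z_{8L}|\ge m$. By (3), condition (T3) applies to every $Z_t$.

Take a point of $Z_{t+8}$, arising from $p_{t+8,v}(d)$. For each $t'$ with $t\le t'<t+8$, the rule which derives $p_{t'+1,v}(d)$ supplies a neighbor of this point in $Z_{t'}$, lying above $\nu_{t'}(v)$. These eight neighbors are distinct and belong to $Z_t$. Hence, $Z_t$ spans at least $4|Z_{t+8}|$ edges. By (T3),

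$$|Z_t|>2|Z_{t+8}|.$$

Applying this $L$ times gives $|Z_0|>2^Lm\ge rm$, a contradiction.

In both cases, an $r$-simulation $\Pi$ derives $\beta=q_m^*$ from every $T_x$ and from no $T^y$. Since $km\le n^2$ and $Q\ge(N/2n)^a$, the parameter of Proposition 3 satisfies

$$\lambda\le14Ka\,2^an^{a+2}N^{-\varepsilon/2}\log N\le N^{-\varepsilon/4}\le\frac18$$

for sufficiently large $c_0$. Hence, $|\Pi|\ge N^{\varepsilon k/4}\ge N^{\mu w}$, where $\mu=\varepsilon\delta/(192g)$. □

The analogies $\bar c_v\mapsto x(v)$ are one-to-one. Thus, Proposition 4 remains true if the first inclusion in (1) is required only for one-to-one analogies, such as the partial identities of [13].

Choosing $w$ and $L$ appropriately, we obtain the main lower bound.

**Theorem 1** *For $a\ge1$ and $0<\varepsilon<1$, there is $c>0$ such that*

$$Size_a(n,\ell,N,r)\ \ge\ N^{\frac1c\left(\ell+\frac{n}{\log(r+1)}\right)}$$

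*for all integers with $5a+4\le\ell\le n$, $N\ge n^c$ and $1\le r\le N^{a-\varepsilon}$.*

*Proof.* Put $\kappa=\ell+n/\log(r+1)$ and

$$L=\lceil\log(r+1)\rceil,\qquad w_1=\left\lfloor\frac{n}{76aL}\right\rfloor,\qquad w_2=\left\lfloor\frac{\ell}{76a}\right\rfloor,\qquad w=\max(w_1,w_2).$$

Since $L\le2\log(r+1)$, we have $\kappa\le228a(w+1)$.

Suppose that $w\ge w_0$. If $w=w_1$, apply Proposition 4(a) to $B_{w,L}$. Otherwise, apply Proposition 4(b), with its parameter $L$ equal to 1, to $B'_w$. The chosen base meets the restrictions of Definition 3, and every $r$-simulation of it has size at least $N^{\mu w}\ge N^{\mu\kappa/(456a)}$.

If $w<w_0$, then $\kappa\le228aw_0$, and a lower bound of $N$ suffices. Take the base with the single rule $p(b)\leftarrow p'(b)$, where $b$ is a constant. For each $u\in U$, a simulation derives $p(u)^*$ from each of the disjoint targets $\{p(u)\}$ and $\{p'(u)\}$. Hence, $p(u)^*$ is the head of one of its clauses. These $N$ atoms are distinct, because $p(u')\notin Ana_r(\{p(u)\})$ for $u'\ne u$. □

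The first corollary shows how sharply the cost rises just beyond the guarantee of PIGs.

**Corollary 1** *For $0<\varepsilon<1$, there is an integer $c$ with the following property. For all sufficiently large $n$ and $N=n^c$, there is a nonrecursive base of length at most $n$, with at most two constants and three premises in each rule, such that:*

*(a) its greatest PIGs give an $r$-simulation with $r\le N^{1+\varepsilon}$ and size at most $nN^2$, and*

*(b) every $r$-simulation with $r\le N^{1-\varepsilon}$ has size $2^{\Omega(n)}$.*

*Proof.* Take $a=1$, $c\ge\max(c_0,1/\varepsilon)$, $L=\lceil\log N\rceil$ and $w=\lfloor n/(76L)\rfloor$, and consider $B_{w,L}$. Proposition 1 gives (a). Proposition 4 gives (b), since $w\log N=\Omega(n)$. □

The second corollary concerns programs which, like PIGs, do not depend on the target constants. It places no bound on the number of clauses.

**Corollary 2** *There is $c_1>0$ such that, for all integers $j\ge1$ and $n\ge c_1j$, some base $B$ of length at most $n$, with rules of length at most 9, has the following property. Let $P$ be a finite function-free definite program with at most $j$ variables in each clause. If, for arbitrarily large $U$, its ground instances form an $r$-simulation of $B$ over $U$ with the same $r$, then $r>2^{n/(c_1j)}$.*

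*Proof.* Use Proposition 4 with $a=1$ and $\varepsilon=1/2$. Put $w=\max(w_0,\lceil(j+1)/\mu\rceil)$, $L=\lfloor n/(76w)\rfloor$ and $B=B_{w,L}$. Since $w=O(j)$, we can choose $c_1$ so that $L\ge n/(c_1j)\ge1$. The instances of $P$ over $U$ and its own constants have size $O(N^j)$ as $N$ grows. If $r\le2^L$, Proposition 4 requires size at least $N^{j+1}$ for all large $N$, a contradiction. □

## 5 Logic Program Implementation

In this section, we construct a simulation whose size matches Theorem 1. We cut a deduction into blocks, and keep the analogy fixed only within each block. Cutting a computation into blocks and recomputing earlier ones is familiar from simulations of time by space [15].

Let $B$ have length at most $n$ and rules of length at most $\ell$. Put

$$L=\min(n,\lfloor\log(r+1)\rfloor),\qquad b=\lceil n/L\rceil+\ell.$$

A subset of $H$ is *short* if its length is at most $b$. A *block* is a possibly empty sequence $J=\varphi(C_1),\dots,\varphi(C_m)$ of length at most $b$, where $C_i\in B$ and $\varphi$ is a single analogy. Let $Out(J)$ be the set of its heads. Let $In(J)$ be the set of atoms which occur in the body of one of its rules without being the head of an earlier one. Both sets are short.

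For each short set $S$ and $0\le j\le L$, we introduce a new atom $[j,S]$. The program $\Pi_r$ consists of the following clauses, for all short sets $S$, blocks $J$ and $1\le j\le L$:

$$\begin{array}{ll}
\text{(C1)}&[0,S]\leftarrow S,\\[2pt]
\text{(C2)}&[j,S]\leftarrow[j-1,\ S\setminus Out(J)],\ \ [j-1,\ In(J)].
\end{array}$$

The body of (C1) lists the atoms of $S$. The answer atom for $\alpha$ is $\alpha^*=[L,\{\alpha\}]$.

**Theorem 2** *Let $N\ge n\ge2$ and $r\ge1$. For every base of length at most $n$ with rules of length at most $\ell$, the program $\Pi_r$ is an $r$-simulation of size $N^{O(\ell+n/\log(r+1))}$, where the implied constant is absolute.*

*Proof.* We first show that, if $\Pi_r\cup T\vdash[j,S]$, then a single collection of at most $2^j-1$ analogies derives all of $S$ from $T$. No atom of $H$ is a head in $\Pi_r$, so $S\subseteq T$ when $j=0$. For (C2), combine the collections for its two premises with the analogy of $J$. This uses at most $2(2^{j-1}-1)+1=2^j-1$ analogies. Since $2^L-1\le r$, the second inclusion in (1) follows.

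Next, let $\alpha\in Ana_1(T)$. Take a forward deduction of $\alpha$ under one analogy which uses each rule of $B$ at most once. Its length is at most $n$. Read it in order, and close a block as soon as the length of that block reaches $n/L$. This gives at most $L$ blocks, each of length at most $b$. Add empty blocks to obtain $J_1,\dots,J_L$, and put

$$T_j=T\cup Out(J_1)\cup\dots\cup Out(J_j).$$

For a short set $S\subseteq T_j$ with $j\ge1$, both $S\setminus Out(J_j)$ and $In(J_j)$ are short subsets of $T_{j-1}$. By induction on $j$, the atom $[j,S]$ is derivable for every short $S\subseteq T_j$. In particular, $\alpha^*$ is derivable.

Finally, a short set or a block is described by a word of at most $b$ letters. Each letter is a constant in $U$, or a predicate symbol marked as belonging to a head or to a body. There are at most $N+2n\le3N$ letters, and hence at most $(4N)^b$ such words. Thus,

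$$|\Pi_r|\le(b+1)(4N)^b+3n(4N)^{2b}=N^{O(b)},$$

and $b\le\ell+1+2n/\log(r+1)$. □

Under the hypotheses of Theorem 1, the two theorems give

$$Size_a(n,\ell,N,r)=N^{\Theta\left(\ell+\frac{n}{\log(r+1)}\right)}.$$

## 6 Conclusion

Reasoning by PIGs is inexpensive because each step may choose its own analogy. For function-free ground bases and sufficiently large target domains, we have determined the worst-case cost of allowing only $r\le N^{a-\varepsilon}$ analogies, up to a constant factor in the exponent. For short rules and $N$ a suitable power of $n$, no definite program of ground size $2^{o(n)}$ can substantially improve the worst-case guarantee of PIGs.

Our lower bound concerns the ground size of definite programs, and does not cover programs with negation. It remains open whether negation changes the trade-off, and how the size behaves for $r$ between $N^{a-\varepsilon}$ and $nN^a$ as $\varepsilon$ tends to 0.
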